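# A Note on Embedding Directed Graphon-Signals into Plain Graphons

Claude

*Autonomous unpublished manuscript*

**Abstract.** Rauchwerger and Levie recently carried the graphon analysis of message passing neural networks (MPNNs) over to graphs with directed edges, signed weights, and $d$ feature channels. We ask whether the resulting metric spaces are richer than the classical space of undirected graphons without features. Up to rescaling and a universal distortion, they are not. Specifically, 1) we embed each of them into classical graphon space by an explicit affine map whose distortion is independent of $d$, 2) we show that the best possible scale of an embedding is $\Theta(1/\sqrt{\log 2d})$ for the signal cut norm and $\Theta(1/\sqrt d)$ for the product cut norm, 3) for a continuum of channels with modulus of continuity of order $\log^{-\beta}(1/t)$, we show that an embedding exists if and only if $\beta>1/2$, and 4) we simulate every MPNN exactly on the encoded graphon, using four extra layers.

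## 1 Introduction

Stability and generalization theorems for graph neural networks require a metric on the inputs. For dense undirected graphs without features, the standard choice is the cut distance on graphons [7, 14]. We call these *plain graphons*. Graphs with more structure have been given limit spaces of their own, including directed graphs [4], edge-decorated graphs [1], vertex-coloured graphs [10], and graphs with a scalar signal [13].

The paper "A Note on Graphon-Signal Analysis of Graph Neural Networks" by Rauchwerger and Levie [16] treats four such spaces, in which edges are directed or undirected, weights are signed or nonnegative, and signals have $d$ channels. It also considers two cut norms for these signals. For fixed $d$, its regularity, covering, and sampling bounds have the same form as those for plain graphons.

This suggests a question. *Do these spaces already sit inside the space of plain graphons, and if so, what does it cost to store $d$ channels there?*

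For exact isomorphism of finite graphs, directions and labels can be removed by classical gadgets [15], [17, Section 6.5]. Such gadgets subdivide edges, or join an incoming and an outgoing copy of each node by a few edges. Subdivision produces a sparse graph, and the joining edges have vanishing density, so neither survives in the dense limit. We give a reduction that does.

- We embed all four spaces into plain graphons, preserving every cut distance up to a common scale and an absolute constant (Theorem 4.2).
- We determine the order of the optimal scale over all maps, for both signal norms of [16] (Theorem 4.3).
- We extend the embedding to infinitely many channels and find the exact regularity threshold at which it ceases to exist (Theorem 4.4).
- We show that the same encoding preserves the computations and the separation power of MPNNs (Theorem 5.1).

To our knowledge, no bi-Lipschitz embedding was known even for directed graphons without signals.

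Two earlier works are closest in technique. Goldreich and Wigderson [8] construct graphs that are robustly rigid in edit distance, and transfer this property from directed coloured graphs to undirected ones in the bounded-degree setting. Klopp and Verzelen [12] construct graphons that are well separated in cut distance, where a factor $\sqrt{\log k}$ appears for $k$ blocks. Our use of short codewords to name channels is in the spirit of both. We also borrow the separation of parts by their degrees (see [3]), chaining [5], the energy increment argument [7], and the use of Hausdorff-type invariants to rule out embeddings of infinite-dimensional spaces [11].

## 2 Graphons, Kernel-Signals, and Channel Spaces

Write $[n]=\{1,\dots,n\}$. All functions are taken to be Borel, and $c,C$ denote positive absolute constants. A *kernel* is a function $W:[0,1]^2\to[-1,1]$. A plain graphon is a symmetric nonnegative kernel, and $\mathcal W_0$ is the set of plain graphons.

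**Definition 2.1 (Channel Spaces and Kernel-Signals).** A *channel space* is a compact metric space $(Z,\varrho)$ with a Borel probability measure $\zeta$. A *signal* is a function $f:[0,1]\times Z\to[-1,1]$ satisfying
$$|f(x,z)-f(x,z')|\le\varrho(z,z')\qquad\text{for all }x,z,z'.$$
A *kernel-signal* is a pair $X=(W,f)$ of a kernel and a signal. The set of these pairs is denoted by $\mathcal{KL}(Z)$.

The main example is $Z=[d]$, with the uniform measure and distance $2$ between distinct channels. The Lipschitz condition is then vacuous, and $\mathcal{KL}([d])$ is the space $\mathcal{KL}^d_1$ of [16]. Requiring $W$ to be symmetric, nonnegative, or both gives the subspaces $\mathcal{SL}^d_1$, $\mathcal{DL}^d_1$, and $\mathcal{WL}^d_1$. Signals bounded by a general $r$ reduce to this case on dividing by $r$, which changes distances by a factor of at most $\max\{r,1/r\}$.

Let $N(t)$ be the least number of closed balls of radius $t$ that cover $Z$. We measure the size of $Z$ by Dudley's entropy integral,
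$$J=J(Z):=1+\int_0^\infty\sqrt{\ln N(t)}\,dt .$$
In particular, $J([d])=1+2\sqrt{\ln d}$.

## 3 Message Passing Neural Networks

Let $Z=[d]$, and view $f(x)$ as a vector in $\mathbb R^d$. As in [13, 16], a *message function* is a finite sum
$$\Phi(a,b)=\sum_k\xi_{k,\rm rec}(a)\odot\xi_{k,\rm trans}(b)$$
with Lipschitz factors, where $\odot$ is the entrywise product.

**Definition 3.1 (MPNN).** A *layer* consists of a message function $\Phi$ and a Lipschitz update function $\mu$. It sends node features $h$ to
$$x\mapsto\mu\Big(h(x),\ \int W(x,y)\Phi(h(x),h(y))\,dy,\ \int W(y,x)\Phi(h(x),h(y))\,dy\Big).$$
A *$T$-layer MPNN with readout* starts from $h^{(0)}=f$, applies $T$ layers, and returns $\Theta(W,f)=\psi\big(\int h^{(T)}(x)\,dx\big)$ for a Lipschitz function $\psi$.

Aggregation in both directions follows [18] and the description in [16, Section 3]. It includes one-directional networks as a special case. On a plain graphon $U$, the two aggregations coincide. There we start from the constant signal $1$ and write $\Theta(U,1)$.

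## 4 Embedding Analysis of Kernel-Signals

This section defines the encoding and states its metric properties. The proofs appear in Appendices A–D.

### 4.1 Cut Distances, Scale, and Distortion

The cut norms of a kernel and of a signal are
$$\|W\|_\square=\sup_{S,S'}\Big|\int_{S\times S'}W\Big|,\qquad
\|f\|_\square=\sup_S\int_Z\Big|\int_Sf(x,z)\,dx\Big|\,d\zeta(z).$$
For $Z=[d]$, the latter is the signal cut norm of [16]. In that case there is also the *product cut norm* [6, 16],
$$\|f\|_{\square_\times}=\frac1d\sum_{z\in[d]}\sup_S\Big|\int_Sf(x,z)\,dx\Big|.$$
Splitting each channel into its positive and negative parts gives
$$\frac1{2d}\int\|f(x)\|_1\,dx\le\|f\|_{\square_\times}\le\frac1d\int\|f(x)\|_1\,dx. \tag{1}$$

The *cut distance* between $X=(W,f)$ and $Y=(V,g)$ is
$$\delta_\square(X,Y)=\inf_\phi\big(\|W-V^\phi\|_\square+\|f-g^\phi\|_\square\big).$$
Here $\phi$ ranges over measure-preserving bijections of $[0,1]$ modulo null sets, $V^\phi(x,y)=V(\phi(x),\phi(y))$, and $g^\phi(x,z)=g(\phi(x),z)$. Thus nodes may be relabeled, while channels may not. Using the product cut norm for the signal defines $\delta_{\square_\times}\ge\delta_\square$. Omitting the signal defines $\delta_\square$ on $\mathcal W_0$.

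A map $F$ from a pseudometric space $(\mathcal X,\delta)$ to $\mathcal W_0$ has *scale* $s>0$ if
$$\delta_\square(F(X),F(Y))\ge s\,\delta(X,Y)\qquad\text{for all }X,Y.$$
It has *distortion at most $D$* if the left side is also at most $Ds\,\delta(X,Y)$. Such a map induces a bi-Lipschitz embedding of the quotient metric spaces. Since $\mathcal W_0$ has diameter $1$, the scale cannot be normalized away. It specifies how accurately one must know the encoding in order to recover the input.

### 4.2 The Encoding

The obvious way to remove directions is to place $W$ between two copies of the node set. This loses information. For example, the kernels
$$W_a(x,y)=\tfrac12+\tfrac12\cos2\pi(x-y-a)$$
all give isomorphic bipartite graphons, since one copy can be rotated on its own. Yet $W_0$ is symmetric and $W_{1/4}$ is not. We instead place $W$ along the three arcs of a transitive triangle. To remove signals, we turn channels into nodes and name them by their edges to auxiliary *anchor* nodes.

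**Codes.** By Hoeffding's inequality, a Hamming ball of radius $n/4$ occupies at most an $e^{-n/8}$ fraction of $\{\pm1\}^n$. Greedy selection therefore gives a Gilbert–Varshamov code $\mathcal C_n\subseteq\{\pm1\}^n$ with at least $e^{n/8}$ words, any two of which differ in more than $n/4$ positions.

**Anchors.** Assume $J<\infty$. For $\ell\ge0$, put
$$r_\ell=\inf\{t>0:N(t)\le e^{4^\ell/8}\},\qquad D_\ell=2r_\ell+4^{-\ell}.$$
Fix a Borel partition $\mathcal Q_\ell$ of $Z$ into at most $e^{4^\ell/8}$ cells of diameter at most $D_\ell$. Note that $\mathcal Q_0=\{Z\}$ and $D_\ell\to0$.

We use the *levels* $\ell=1,2,\dots$. When $Z=[d]$, we stop at the first level with $e^{4^\ell/8}\ge d$ and take the partition into singletons there. Summing over the levels, set
$$A=\sum_\ell2^\ell D_{\ell-1},\qquad w_\ell=2^\ell D_{\ell-1}/A.$$
Lemma B.2 shows that $A$ is finite.

Let $B_\ell=\{\ell\}\times[2^\ell]^2$ and $B=\bigcup_\ell B_\ell$. Give each point of $B_\ell$ mass $w_\ell4^{-\ell}$, which defines a probability measure $\gamma$ on $B$. Each anchor has a position
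$$p(\ell,k,k')=2^{-\ell}(1,k,k')\in[0,1]^3,$$
with coordinates $p_1,p_2,p_3$. Assign distinct words of $\mathcal C_{4^\ell}$, with entries indexed by $B_\ell$, to the cells of $\mathcal Q_\ell$. For $b\in B_\ell$, let $\chi(z,b)$ be the $b$-th entry of the word assigned to the cell of $z$.

**Definition 4.1 (The Encoding).** Let $\Omega$ be the disjoint union of the six probability spaces
$$\Omega_1=\dots=\Omega_4=[0,1],\qquad\Omega_5=Z,\qquad\Omega_6=B,$$
each given total mass $1/6$. Let
$$\mathcal A=\{(1,2),(2,3),(1,3),(3,4),(4,1)\}.$$
For $X=(W,f)$ and $0<\lambda\le1$, define blocks $P_{ij}:\Omega_i\times\Omega_j\to[-1,1]$ by
$$\begin{aligned}
P_{ij}(x,y)&=\lambda W(x,y)&&\text{for }(i,j)\in\mathcal A,\\
P_{i5}(x,z)&=\lambda f(x,z)&&\text{for }i\le4,\\
P_{i6}(x,b)&=p_i(b)&&\text{for }i\le3,\\
P_{56}(z,b)&=\chi(z,b).
\end{aligned}$$
Extend these by $P_{ji}(v,u)=P_{ij}(u,v)$, and set all remaining blocks to zero. The *encoding* of $X$ is
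$$E_\lambda X(u,v)=\frac{4(i+j)+P_{ij}(u,v)}{50},\qquad u\in\Omega_i,\ v\in\Omega_j .$$

This function is symmetric, takes values in $[0,1]$, and is affine in $X$. We regard it as an element of $\mathcal W_0$ by pulling it back along a fixed measure-preserving map $[0,1]\to\Omega$, which sends the first four sixths affinely onto $\Omega_1,\dots,\Omega_4$. An $n$-node graph with $d$ channels becomes a step graphon with $4n+d+O(\log2d)$ steps.

### 4.3 The Embedding Theorem

**Theorem 4.2.** *Let $J=J(Z)<\infty$ and $E=E_{1/J}$. For all $X,Y\in\mathcal{KL}(Z)$,*
$$\frac{10^{-7}}J\,\delta_\square(X,Y)\le\delta_\square(EX,EY)\le\frac{10^{-2}}J\,\delta_\square(X,Y).$$

Theorem 4.2 is proved in Appendix B. We have not optimized the constants.

Conversely, $U\mapsto(U,0)$ embeds $\mathcal W_0$ isometrically into each of the four spaces of [16]. Hence these spaces, for all values of $d$, embed into one another with distortion at most $10^5$.

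Metric estimates for plain graphons now transfer directly. For instance, Lemma C.1 shows that an $\epsilon$-separated subset of $\mathcal{KL}^d_1$ has at most $\exp\big((2d)^{C/\epsilon^2}\big)$ elements, for every $d$ and every $\epsilon\le1$. The covering bound in [16, Section 4.3] requires $\epsilon$ to lie below a threshold that depends on $d$.

### 4.4 Optimal Scales

The two signal norms are equivalent for fixed $d$ [16, Section 4.1]. Their embedding costs, however, differ exponentially. Let $s^*(\mathcal X,\delta)$ be the supremum of the scales of all maps $\mathcal X\to\mathcal W_0$, with no assumption of continuity or bounded distortion.

**Theorem 4.3.** *Let $d\ge1$, and let $\mathcal X$ be any of $\mathcal{WL}^d_1$, $\mathcal{DL}^d_1$, $\mathcal{SL}^d_1$, $\mathcal{KL}^d_1$. Then*
$$\frac c{\sqrt{\ln2d}}\le s^*(\mathcal X,\delta_\square)\le\frac C{\sqrt{\ln2d}},\qquad
\frac c{\sqrt d}\le s^*(\mathcal X,\delta_{\square_\times})\le\frac C{\sqrt d}.$$
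*The two lower bounds are achieved by the $1$-Lipschitz maps $E_{1/J}$ and $E_1$, respectively.*

Theorem 4.3 is proved in Appendix C.

### 4.5 A Threshold for a Continuum of Channels

Suppose now that each node carries a time series indexed by $[0,1]$. For $\beta>0$, let $Z_\beta=[0,1]$, with Lebesgue measure and $\varrho(z,z')=\omega_\beta(|z-z'|)$, where
$$\omega_\beta(t)=\big(1+\beta^{-1}\ln(1/t)\big)^{-\beta},\qquad\omega_\beta(0)=0 .$$
This is a metric, because $\omega_\beta$ increases and $\omega_\beta(t)/t$ decreases on $(0,1]$.

**Theorem 4.4.** *If $\beta>1/2$, then $(\mathcal{KL}(Z_\beta),\delta_\square)$ embeds into $\mathcal W_0$ with distortion at most $10^5$. If $\beta\le1/2$, then no map from this space to $\mathcal W_0$ has positive scale.*

Theorem 4.4 is proved in Appendix D. At the endpoint $\beta=1/2$, our obstructing family obeys the same packing bound $\exp\exp(C/\epsilon^2)$ as $\mathcal W_0$, so counting separated points does not suffice. We use instead that each individual graphon is approximated by step functions strictly faster than the worst-case rate.

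## 5 Embedding Analysis of MPNNs

The encoding also respects message passing. The fourth copy of the node set is included for this purpose: it lets every copy see both its in-neighbours and its out-neighbours.

**Theorem 5.1.** *Let $Z=[d]$ and $0<\lambda\le1$.*

1. *For every $T$-layer MPNN $\Theta$ with readout, there is a $(T+4)$-layer MPNN $\Theta'$ with readout such that $\Theta'(E_\lambda X,1)=\Theta(X)$ for all $X\in\mathcal{KL}^d_1$.*
2. *Some MPNN with readout separates $X$ from $Y$ if and only if some MPNN with readout separates $(E_\lambda X,1)$ from $(E_\lambda Y,1)$.*

Theorem 5.1 is proved in Appendix E. The width and Lipschitz constants of $\Theta'$ may depend on $d$ and $\lambda$.

Forgetting edge directions reduces the separation power of MPNNs [18]. Theorem 5.1 gives a lossless passage to the undirected, featureless setting, which is the one studied in [2].

## 6 Conclusion

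Directions, signs, and node features can all be stored in a plain graphon with universal distortion in cut distance, and without changing which inputs MPNNs separate. Storing $d$ channels costs a factor of order $\sqrt{\log 2d}$ in scale, and this is unavoidable. For the product cut norm we determined the optimal scale, but our distortion bound is only $O(\sqrt d)$. We do not know whether a dimension-free distortion is possible for that norm.

## References

[1] R. Abraham, J.-F. Delmas, and J. Weibel. Probability-graphons: Limits of large dense weighted graphs. arXiv:2312.15935.

[2] J. Böker, R. Levie, N. Huang, S. Villar, and C. Morris. Fine-grained expressivity of graph neural networks. *NeurIPS*, 2023.

[3] J. W. Cooper, D. Král', and T. L. Martins. Finitely forcible graph limits are universal. *Advances in Mathematics*, 340, 2018.

[4] P. Diaconis and S. Janson. Graph limits and exchangeable random graphs. *Rendiconti di Matematica*, 28, 2008.

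[5] R. M. Dudley. The sizes of compact subsets of Hilbert space and continuity of Gaussian processes. *Journal of Functional Analysis*, 1, 1967.

[6] B. Finkelshtein, İ. İ. Ceylan, M. Bronstein, and R. Levie. Learning on large graphs using intersecting communities. *NeurIPS*, 2024.

[7] A. Frieze and R. Kannan. Quick approximation to matrices and applications. *Combinatorica*, 19, 1999.

[8] O. Goldreich and A. Wigderson. Robustly self-ordered graphs: Constructions and applications to property testing. *TheoretiCS*, 1, 2022.

[9] S. Janson. *Graphons, Cut Norm and Distance, Couplings and Rearrangements*. NYJM Monographs, 2013.

[10] S. Janson, T. Y. Y. Lo, C. McDiarmid, A. Skeja, and F. Skerman. Graphon colourings and limits of graph partitions. arXiv:2610.38599.

[11] B. Kloeckner. A generalization of Hausdorff dimension applied to Hilbert cubes and Wasserstein spaces. *Journal of Topology and Analysis*, 4, 2012.

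[12] O. Klopp and N. Verzelen. Optimal graphon estimation in cut distance. *Probability Theory and Related Fields*, 174, 2019.

[13] R. Levie. A graphon-signal analysis of graph neural networks. *NeurIPS*, 2023.

[14] L. Lovász. *Large Networks and Graph Limits*. American Mathematical Society, 2012.

[15] G. L. Miller. Graph isomorphism, general remarks. *Journal of Computer and System Sciences*, 18, 1979.

[16] L. Rauchwerger and R. Levie. A note on graphon-signal analysis of graph neural networks. arXiv:2508.18564.

[17] F. Reiter. *Distributed Automata and Logic*. arXiv:1805.06238.

[18] E. Rossi, B. Charpentier, F. Di Giovanni, F. Frasca, S. Günnemann, and M. Bronstein. Edge directionality improves learning on heterophilic graphs. arXiv:2305.10498.

## A Cut Norms and Couplings

We collect some standard facts; see [9]. For a bounded function $H$ on a product of finite measure spaces with measures $\nu,\nu'$, let
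$$\|H\|_*=\sup_{|u|,|v|\le1}\Big|\iint H(x,y)u(x)v(y)\,d\nu\,d\nu'\Big|=\sup_{|v|\le1}\int\Big|\int H(x,y)v(y)\,d\nu'\Big|\,d\nu .$$
This norm is at most the $L^1$ norm. It dominates the cut norms of kernels and of signals, and for kernels $\|H\|_*\le4\|H\|_\square$. It is unchanged when either variable is pulled back along a measure-preserving map, since test functions can be replaced by their conditional expectations.

A *coupling* of a probability space is a measure on its square whose two marginals equal the given measure. For functions $K,K'$ on a product of two probability spaces, and couplings $\pi,\pi'$ of the two factors, write
$$\Delta_{\pi,\pi'}(K,K')=\big\|\big((x,x'),(y,y')\big)\mapsto K(x,y)-K'(x',y')\big\|_*,$$
computed with respect to $\pi\otimes\pi'$. Let $\iota$ denote the diagonal coupling of $Z$.

We also use Khintchine's inequality. For independent uniform signs $\sigma_k$ and summable real numbers $a_k$,
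$$\mathbb E\Big|\sum_k\sigma_ka_k\Big|\ge\frac12\Big(\sum_ka_k^2\Big)^{1/2}. \tag{2}$$

**Lemma A.1.** *Let $X=(W,f)$ and $Y=(V,g)$. For every coupling $\pi$ of $[0,1]$,*
$$\delta_\square(X,Y)\le\Delta_{\pi,\pi}(W,V)+\Delta_{\pi,\iota}(f,g).$$
*If $Z=[d]$, then also*
$$\delta_{\square_\times}(X,Y)\le\Delta_{\pi,\pi}(W,V)+\frac1d\int\|f(x)-g(x')\|_1\,d\pi(x,x').$$

*Proof.* All terms are continuous under $L^1$ perturbations of $W,V,f,g$. By averaging over fine dyadic intervals, we may assume that these functions depend on the node variables only through a partition into intervals $I_1,\dots,I_n$.

Cut the intervals into pieces of lengths $\pi(I_a\times I_b)$. Translating the pieces gives a measure-preserving bijection $\phi$ that moves mass $\pi(I_a\times I_b)$ from $I_a$ to $I_b$. By pullback invariance, the right sides do not change when $\pi$ is replaced by the law of $(x,\phi(x))$. The claims now follow from $\|\cdot\|_\square\le\|\cdot\|_*$ and (1). ∎

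## B The Embedding Theorem

A relabeling of the encoding may treat the copies of a node differently, move the channels, and mix the six parts. The next three lemmas control these effects in turn.

**Lemma B.1 (Transitive triangle).** *For kernels $W,V$ and couplings $\pi_1,\pi_2,\pi_3$ of $[0,1]$,*
$$\Delta_{\pi_2,\pi_2}(W,V)\le\Delta_{\pi_1,\pi_2}(W,V)+\Delta_{\pi_1,\pi_3}(W,V)+\Delta_{\pi_2,\pi_3}(W,V).$$

*Proof.* Glue $\pi_2$ and $\pi_3$ along their first coordinate. This gives a law $\nu$ of triples $(y,y_2,y_3)$ with $(y,y_j)\sim\pi_j$. Consider the following functions of the row variable $(x,x')$ and the column variable $(y,y_2,y_3)$:
$$H_j=W(x,y)-V(x',y_j),\qquad j=2,3 .$$
Write $\|\cdot\|_{*,i}$ for the norm with respect to $\pi_i\otimes\nu$. Pullback invariance gives $\|H_j\|_{*,i}=\Delta_{\pi_i,\pi_j}(W,V)$.

The difference $H_2-H_3=V(x',y_3)-V(x',y_2)$ does not involve $x$, and $x'$ is uniform under every $\pi_i$. Hence $\|H_2-H_3\|_{*,2}=\|H_2-H_3\|_{*,1}$. It follows that
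$$\|H_2\|_{*,2}\le\|H_3\|_{*,2}+\|H_2-H_3\|_{*,1}\le\|H_3\|_{*,2}+\|H_2\|_{*,1}+\|H_3\|_{*,1}.\qquad∎$$

**Lemma B.2 (Anchors fix the channels).** *We have $A\le24J$. Moreover, suppose that couplings $\pi_Z$ of $Z$ and $\pi_B$ of $B$ satisfy*
$$\Delta_{\pi_Z,\pi_B}(\chi,\chi)\le\eta,\qquad\int|p_i(b)-p_i(b')|\,d\pi_B\le\eta\quad(i=1,2,3).$$
*Then $\int\varrho\,d\pi_Z\le700J\eta$.*

*Proof.* If $t<r_\ell$, then $2^\ell<\sqrt{8\ln N(t)}$. Summing a geometric series,
$$\sum_{\ell\ge0}2^\ell r_\ell=\int_0^\infty\sum_{\ell:\,r_\ell>t}2^\ell\,dt\le6(J-1).$$
Thus $A\le2\sum_{\ell\ge0}2^\ell(2r_\ell+4^{-\ell})\le24(J-1)+4\le24J$.

Let $n_\ell=\pi_B\{(b,b'):b\in B_\ell,\ b'\ne b\}$. Every pair in this set satisfies $\|p(b)-p(b')\|_1\ge2^{-\ell-1}$. Therefore
$$\sum_\ell2^{-\ell}n_\ell\le6\eta. \tag{3}$$
Put $\alpha_b=\pi_B\{(b,b)\}$. Then $\alpha_b\le\gamma(b)$ and $\sum_{b\in B_\ell}(\gamma(b)-\alpha_b)=n_\ell$.

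In the first hypothesis, use the column test function $\sigma_b\mathbf 1_{b=b'}$ and average over the signs. By (2),
$$\eta\ge\int R\,d\pi_Z,\qquad R(z,z'):=\frac12\Big(\sum_b\alpha_b^2\big(\chi(z,b)-\chi(z',b)\big)^2\Big)^{1/2}.$$
Suppose that $\mathcal Q_\ell$ separates $z$ from $z'$. Their words then differ on a subset of $B_\ell$ of $\gamma$-mass at least $w_\ell/4$. Since $|B_\ell|=4^\ell$, the Cauchy–Schwarz inequality gives
$$R(z,z')\ge\frac{2^{-\ell}}2\sum_{b\in B_\ell}\alpha_b|\chi(z,b)-\chi(z',b)|\ge2^{-\ell}\Big(\frac{w_\ell}4-n_\ell\Big)=\frac{D_{\ell-1}}{4A}-2^{-\ell}n_\ell .$$

Any two distinct channels are separated at some level. At the first such level $\ell$, they share a cell of $\mathcal Q_{\ell-1}$, so $\varrho(z,z')\le D_{\ell-1}$. Together with (3), this shows that $R\ge\varrho/(4A)-6\eta$ everywhere. Integrating, we obtain $\int\varrho\,d\pi_Z\le28A\eta\le700J\eta$. ∎

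**Lemma B.3 (Degrees fix the parts).** *Let $P,P'$ be the blocks of $X=(W,f)$ and $Y=(V,g)$, and let $\eta>8400\,\delta_\square(E_\lambda X,E_\lambda Y)$. There are couplings $\pi_i$ of the probability spaces $\Omega_i$ such that*
$$\Delta_{\pi_i,\pi_j}(P_{ij},P'_{ij})\le\eta\qquad\text{for all }i\ne j. \tag{4}$$
*Consequently,*
$$\Delta_{\pi_2,\pi_2}(W,V)\le\frac{3\eta}\lambda,\qquad\Delta_{\pi_2,\pi_5}(f,g)\le\frac\eta\lambda,\qquad\int\varrho\,d\pi_5\le700J\eta. \tag{5}$$

*Proof.* A nearly optimal relabeling, pushed forward to $\Omega$, gives a coupling $\pi$ of $\Omega$ with
$$\Delta:=\Delta_{\pi,\pi}(E_\lambda X,E_\lambda Y)\le\eta/2100 .$$
In either encoding, the degree of a point of $\Omega_i$ lies in
$$\big[(4i+13)/50,\ (4i+15)/50\big]. \tag{6}$$
These six intervals are at least $1/25$ apart. Using the constant column test function, we see that $\pi$ gives mass at most $25\Delta$ to pairs from different parts.

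Let $\pi_i^0=6\pi|_{\Omega_i\times\Omega_i}$, and denote its total mass by $1-\theta_i$. Then $\sum_i\theta_i\le150\Delta$. Each marginal of $\pi_i^0$ falls short of the probability measure on $\Omega_i$ by a nonnegative measure of mass $\theta_i$. If $\theta_i>0$, add to $\pi_i^0$ the product of these two deficits, divided by $\theta_i$. The result is a coupling $\pi_i\ge\pi_i^0$.

On pairs that respect the parts, the terms $4(i+j)$ cancel. Hence the difference of the $(i,j)$ blocks has norm at most $36\cdot50\,\Delta$ with respect to $\pi_i^0\otimes\pi_j^0$. Passing to $\pi_i\otimes\pi_j$ adds mass at most $\theta_i+\theta_j$, and the difference is bounded by $2$. For $i\ne j$, its norm is therefore at most $1800\Delta+300\Delta\le\eta$. This proves (4).

The first bound in (5) follows from Lemma B.1 and the blocks $(1,2),(1,3),(2,3)$. The second is the block $(2,5)$. The third follows from Lemma B.2 and the blocks $(5,6),(1,6),(2,6),(3,6)$, since for $i\le3$,
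$$\Delta_{\pi_i,\pi_6}(P_{i6},P'_{i6})=\int|p_i(b)-p_i(b')|\,d\pi_6.\qquad∎$$

**Proof of Theorem 4.2.** For the upper bound, apply one relabeling $\phi$ to all four copies of the node set, and fix the other two parts. The difference of the encodings then consists of ten kernel blocks and eight signal blocks, each of area $1/36$. Its cut norm is at most
$$\frac\lambda{1800}\big(10\|W-V^\phi\|_\square+8\|f-g^\phi\|_\square\big).$$
Taking the infimum over $\phi$ gives
$$\delta_\square(E_\lambda X,E_\lambda Y)\le\frac\lambda{180}\,\delta_\square(X,Y). \tag{7}$$

For the lower bound, take $\eta$ and the couplings from Lemma B.3. Replacing $g(x',z')$ by $g(x',z)$ changes a value by at most $\varrho(z,z')$. By pullback invariance and (5),
$$\Delta_{\pi_2,\iota}(f,g)\le\Delta_{\pi_2,\pi_5}(f,g)+\int\varrho\,d\pi_5\le\frac\eta\lambda+700J\eta .$$
Lemma A.1, applied to $\pi_2$, now gives $\delta_\square(X,Y)\le(4/\lambda+700J)\eta$. Set $\lambda=1/J$ and let $\eta$ decrease to $8400\,\delta_\square(EX,EY)$. The claim follows because $704\cdot8400<10^7$. ∎

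## C Optimal Scales

We first record the weak regularity lemma [7, 14] in the form that we need.

**Lemma C.1.** *Let $0<\epsilon\le1$.*

1. *For every $U\in\mathcal W_0$, there are step graphons $U_m$ with at most $4^m$ steps such that $\sum_{m\ge0}\|U-U_m\|_\square^2\le1$.*
2. *The graphons with at most $q$ steps are covered by at most $(5q/\epsilon)^{2q^2}$ closed $\delta_\square$-balls of radius $\epsilon$.*
3. *An $\epsilon$-separated subset of $\mathcal W_0$ has at most $\exp\exp(C/\epsilon^2)$ elements.*

*Proof.* For (1), start from the trivial partition, and let $U_m$ be the average of $U$ over products of cells of the $m$-th partition. Obtain the next partition by refining with sets $S,S'$ that attain $\|U-U_m\|_\square$. Such sets exist by [14, Lemma 8.10]. Then
$$\|U-U_m\|_\square=\Big|\int_{S\times S'}(U_{m+1}-U_m)\Big|\le\|U_{m+1}-U_m\|_2 .$$
The increments are orthogonal, so their squared norms sum to at most $1$.

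For (2), relabel so that the steps are intervals. Round their interior endpoints down to multiples of $\epsilon/(4q)$, and round the values down to multiples of $\epsilon/2$. The $L^1$ error is at most $\epsilon$. There are at most $2q^2$ parameters, each with at most $5q/\epsilon$ possible values.

For (3), part (1) places every graphon within $\epsilon/5$ of one with at most $q=4^{\lceil25/\epsilon^2\rceil}$ steps. By (2), $\mathcal W_0$ is covered by at most $(25q/\epsilon)^{2q^2}$ balls of radius $2\epsilon/5$. Each contains at most one point of the separated set. ∎

**Proof of Theorem 4.3.** *Lower bounds.* The bound for $\delta_\square$ is Theorem 4.2, and both Lipschitz claims follow from (7).

For the product cut norm, apply Lemma B.3 with $\lambda=1$. Put $h_z(x,x')=f(x,z)-g(x',z)$ and $\alpha_z=\pi_5\{(z,z)\}$. Use the column test function $\sigma_z\mathbf 1_{z=z'}$ in the second bound of (5). By (2) and the Cauchy–Schwarz inequality,
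$$\eta\ge\frac1{2\sqrt d}\int\sum_z\alpha_z|h_z|\,d\pi_2 .$$
We have $|h_z|\le2$, $\alpha_z\le1/d$, and $2\sum_z(1/d-\alpha_z)=\int\varrho\,d\pi_5$. Hence
$$\frac1d\int\sum_z|h_z|\,d\pi_2\le(2\sqrt d+700J)\eta .$$
Lemma A.1 gives $\delta_{\square_\times}(X,Y)\le(3+2\sqrt d+700J)\eta$. Since $J\le3\sqrt d$, the map $E_1$ has scale $c/\sqrt d$.

*Upper bounds.* Let $F$ have scale $s$. Comparing diameters gives $s\le1$, so we may assume that $d$ is large. We use only the zero kernel, which is allowed in all four spaces.

The constant signals with values in $\mathcal C_d$ are $1/2$-separated in $\delta_\square$. Their images are $s/2$-separated, so Lemma C.1 gives $\ln(d/8)\le C/s^2$. This is the first upper bound.

For $\delta_{\square_\times}$, let $n=\lfloor e^{d/8}/2\rfloor$ and choose $2n$ distinct words $a_{k,\pm1}\in\mathcal C_d$, $k\in[n]$. For $\xi\in\mathcal C_n$, let $f_\xi$ equal $a_{k,\xi_k}$ on the $k$-th of $n$ equal intervals. If $\xi\ne\xi'$, then on a set of measure at least $1/4$, the value of $f_\xi$ is a codeword outside the range of $f_{\xi'}$. Therefore, for every $\phi$,
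$$\frac1d\int\|f_\xi(x)-f_{\xi'}(\phi(x))\|_1\,dx\ge\frac18 .$$
By (1), we have found at least $e^{n/8}$ points that are $1/16$-separated. Lemma C.1 gives $\ln(n/8)\le C/s^2$, and hence $s\le C/\sqrt d$. ∎

## D The Threshold for a Continuum of Channels

**Proof of Theorem 4.4.** For $Z_\beta$, we have $\ln N(t)\le\beta t^{-1/\beta}$ when $t\le1$, and $N(t)=1$ when $t\ge1$. Thus $J<\infty$ for $\beta>1/2$, and Theorem 4.2 applies.

Since $\omega_\beta$ decreases in $\beta$, we have $\mathcal{KL}(Z_{1/2})\subseteq\mathcal{KL}(Z_\beta)$ for $\beta\le1/2$. It remains to treat $\beta=1/2$.

*Step 1: a family of signals.* For $\ell\ge1$, let $d_\ell=2^{4^\ell}$. Let $\Lambda_{\ell,k}$ be the symmetric tent function of height $1$ supported on the $k$-th of $d_\ell$ equal subintervals of $[0,1]$. For an array of signs $\xi=(\xi_{\ell,k})$, put
$$h_\xi(z)=\frac1{12}\sum_{\ell\ge1}2^{-\ell}\sum_{k=1}^{d_\ell}\xi_{\ell,k}\Lambda_{\ell,k}(z).$$
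Each inner sum is bounded by $1$ and is $2d_\ell$-Lipschitz.

Let $t=|z-z'|>0$ and $L=\ln(1/t)$, so that $\omega_{1/2}(t)=(1+2L)^{-1/2}$. The indices with $d_\ell\le t^{-1/2}$ contribute at most $2\sqrt t\le3\omega_{1/2}(t)$ to $12|h_\xi(z)-h_\xi(z')|$. The first remaining index $\ell_0$ satisfies $4^{\ell_0}\ge\max\{4,L/2\}$, so $1+2L\le5\cdot4^{\ell_0}$. The remaining indices therefore contribute at most $4\cdot2^{-\ell_0}\le9\omega_{1/2}(t)$.

Consequently $X_\xi=(0,h_\xi)$, with the signal constant across nodes, belongs to $\mathcal{KL}(Z_{1/2})$. Moreover,
$$\delta_\square(X_\xi,X_{\xi'})=\|h_\xi-h_{\xi'}\|_{L^1}.$$

*Step 2: sets of small diameter have small probability.* Choose the signs independently and uniformly. We claim that a set of arrays of diameter at most $2^{-\ell}/48$, in the above distance, has outer probability at most $e^{-d_\ell/8}$.

The map $\xi\mapsto h_\xi$ is continuous from the product topology to $L^1$, so we may assume that the set is closed. Fix all signs except those with index $\ell$. Changing $k$ of the remaining signs moves $h_\xi$ by exactly $2^{-\ell}k/(12d_\ell)$. Every section of the set thus lies in a Hamming ball of radius $d_\ell/4$. Hoeffding's inequality and Fubini's theorem prove the claim.

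*Step 3: covering the target at many scales.* Suppose that $F$ has scale $s\in(0,1]$. For $\ell\ge2$, put
$$\epsilon_\ell=s2^{-\ell}/192,\qquad M_\ell=4^\ell/8,\qquad q_\ell=4^{M_\ell}=d_\ell^{1/4}.$$
Let $\mathcal U_\ell$ be the set of graphons within $\epsilon_\ell$ of a graphon with at most $q_\ell$ steps. For each fixed $U$, Lemma C.1(1) gives
$$\min_{M_\ell/2<m\le M_\ell}\|U-U_m\|_\square^2\le\frac2{M_\ell}\sum_{m>M_\ell/2}\|U-U_m\|_\square^2=o(4^{-\ell}).$$
Hence every graphon belongs to $\mathcal U_\ell$ for all sufficiently large $\ell$.

By Lemma C.1(2), $\mathcal U_\ell$ is covered by at most $(5q_\ell/\epsilon_\ell)^{2q_\ell^2}$ balls of radius $2\epsilon_\ell$. The preimage of each ball under $\xi\mapsto F(X_\xi)$ has diameter at most $4\epsilon_\ell/s=2^{-\ell}/48$. For every $\ell_1\ge2$, the preimages with $\ell\ge\ell_1$ cover all arrays. Step 2 therefore yields
$$1\le\sum_{\ell\ge\ell_1}\exp\Big(2\sqrt{d_\ell}\,\ln\frac{5q_\ell}{\epsilon_\ell}-\frac{d_\ell}8\Big).$$
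This series converges, so its tails tend to zero, a contradiction. ∎

## E Simulation of MPNNs

**Proof of Theorem 5.1.** Here $Z$ and $B$ are finite. All features range over bounded sets, and a Lipschitz function on a subset of Euclidean space extends to the whole space. We may therefore multiply features, and use a different Lipschitz formula for each value of a one-hot label.

A point $u\in\Omega_i$ receives from $\Omega_j$ the aggregate
$$\frac1{300}\int_{\Omega_j}\big(4(i+j)+P_{ij}(u,v)\big)\Phi(h(u),h(v))\,dv, \tag{8}$$
where $dv$ is the probability measure on $\Omega_j$.

*Part 1.* Four layers decode the input. Labels are kept once computed, and unused coordinates are set to zero.

1. The constant message computes the degree. By (6), each point recovers the one-hot label of its part.
2. Each point transmits this label. An anchor $b$ receives $(4(i+6)+p_i(b))/300$ from $\Omega_i$, $i\le3$. Since $p$ is injective, it recovers its own one-hot name.
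3. The anchors transmit their names. A channel $z$ receives $\gamma(b)(44+\chi(z,b))/300$ for every $b$. Distinct channels have distinct words at the last level, so $z$ recovers its own one-hot name.
4. The channels transmit their names. A point $x\in\Omega_i$, $i\le4$, receives $(4(i+5)+\lambda f(x,z))/(300d)$ for every $z$, and recovers $f(x)$.

Suppose now that all four copies of $x$ hold $h(x)$, and consider a layer $(\Phi,\mu)$ of $\Theta$. Stack four copies of $\Phi$, multiplying the transmitter factors in the $j$-th copy by the indicator of $\Omega_j$. This is again a message function, and it delivers (8) separately for each $j\le4$.

Since $P_{ii}=0$, the term $j=i$ reveals $\int\Phi(h(x),h(y))\,dy$. The contribution of $4(i+j)$ can then be subtracted from the other terms. What remains is a known nonzero multiple of the outgoing aggregate when $(i,j)\in\mathcal A$, and of the incoming aggregate when $(j,i)\in\mathcal A$. Every $i\le4$ has an arc of each kind, so every copy can apply $\mu$.

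After $T$ such layers, the four copies hold $h^{(T)}$, while channels and anchors hold zero in those coordinates. The mean over $\Omega$ is $\frac23\int h^{(T)}$, and the readout $a\mapsto\psi(3a/2)$ returns $\Theta(X)$.

*Part 2.* One implication follows from part 1. For the other, suppose that no MPNN separates $X$ from $Y$. Then, for any MPNN node features $H$ and any Lipschitz $\varphi$,
$$\int\varphi(H(x))\,dx\quad\text{is the same for }X\text{ and }Y, \tag{9}$$
because one more layer and a readout compute this number.

Fix an MPNN $\Theta'$ on plain graphons. We show by induction that the following hold after each of its layers.

- The feature at each point of $Z\cup B$ is the same in both encodings.
- A single MPNN computes $H=(f,H_1,\dots,H_4)$ from $X$, and the corresponding vector from $Y$, where $H_i$ is the feature of $\Theta'$ on $\Omega_i$. This MPNN may depend on the pair $X,Y$.

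Both statements hold for the initial constant features. Assume that they hold before a given layer.

At a channel or an anchor, each term (8) is either a mean of the form (9) or a finite sum of quantities common to the two encodings. This proves the first statement after the layer.

At $x\in\Omega_i$, $i\le4$, the terms with $j=5,6$ are Lipschitz functions of $H(x)$, and these functions are the same for $X$ and $Y$. For $j\le4$, the part of (8) containing $P_{ij}$ is zero or a multiple of an incoming or outgoing aggregate of $H$. The remaining part is a constant multiple of
$$\sum_k\xi_{k,\rm rec}(H_i(x))\odot\int\xi_{k,\rm trans}(H_j(y))\,dy .$$
By (9), these integrals are the same for $X$ and $Y$, so they can be built into the update function as constants. One more layer thus computes the new vector $H$ on both inputs, which completes the induction.

Finally, (9) and the first statement show that the final features have the same mean over $\Omega$ in both encodings. Hence $\Theta'(E_\lambda X,1)=\Theta'(E_\lambda Y,1)$. ∎
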